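# Convergence of the Sparse SDP Hierarchy for Coercive Polynomials Is Undecidable under the Running Intersection Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sparse hierarchy of semidefinite programming (SDP) relaxations of Jeyakumar, Kim, Lee and Li, in which bounds on the summands of the objective replace ball constraints. Their 2014 preprint asserts convergence under the running intersection property and a coercivity condition. We show that, under these assumptions, convergence can fail and is undecidable. This holds even for unconstrained minimization of strongly coercive quartics with three blocks and a fixed number of variables. For constrained problems with four blocks and a coercive sum of constraints, we show that deciding convergence is $\Pi^0_2$-complete, and that convergence can be slower than any prescribed computable rate.

## 1 Introduction

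The sparse SDP hierarchy of Waki et al. [24] bounds the optimal value of a polynomial optimization problem by sums of squares that each involve one block of variables. It converges if the blocks have the running intersection property and the quadratic module of every block is Archimedean [12, 10, 4]. The error then decays polynomially in the relaxation order [11]. In the compact setting, polynomial lower bounds are known [23, 1], as are parametric families in which the order of exactness is unbounded [5].

Less is known when the blocks are unbounded. Nonnegative sparse polynomials without sparse certificates appear in [13], and positivity certificates have been recovered with denominators [13] or with homogenization and auxiliary variables [6]. For a coercive objective $f$, the dense hierarchy only needs an added constraint $f\le c$ [8]. Jeyakumar, Kim, Lee and Li [7] proposed the sparse analogue, with a constraint $f^l\le c$ for each summand of $f=\sum_l f^l$. Theorem 4.1 of their preprint states that this hierarchy converges if the running intersection property holds and some nonnegative combination of the data is coercive. Its proof applies the sparse Positivstellensatz with an Archimedean assumption on the dense module only.

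This paper asks how far that theorem can be repaired and made quantitative. Our results are as follows.

(1) We construct a one-parameter family of strongly coercive quartics, with three blocks and no constraints, on which convergence is undecidable. Every member satisfies the assumptions of [7], and the added constraints remove no minimizer. So the theorem fails as stated, and no decidable condition can describe exactly the instances for which its conclusion holds.

(2) On the convergent members of this family, no computable function bounds the first order that improves on the trivial lower bound $0$. Three blocks is the smallest possible number for such strongly coercive examples.

(3) For every computable nonincreasing sequence $\varepsilon_k\to0$ of positive rationals, we give a single constrained problem with four blocks that satisfies the assumptions of [7]. Its hierarchy converges, but the error at order $k$ is at least $\varepsilon_k$ for all large $k$. Deciding convergence for problems of this form is $\Pi^0_2$-complete. Here the sum of the constraints is coercive, and strong coercivity is not claimed.

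The proofs use several known ideas. A sparse certificate amounts to polynomials in the shared variables that redistribute the objective among the blocks [4, 18]. The parity of a leading form can obstruct polynomial separation, as in Mostowski's example [17]. Piecewise affine maps can simulate machines [9], and polynomials that are monotone along trajectories serve as barrier certificates [19]. Monniaux [16] used counter machines with a clock to show that the existence of polyhedral invariants is undecidable.

The new step is to make the leading terms of polynomials on *different* block intersections coincide. This closes a feedback loop at infinity, although the blocks form a tree.

Section 2 introduces the hierarchy and collects some tools. Section 3 gives polynomial encodings of counter machines and of polyhedral cones. Section 4 proves (1) and (2), and Section 5 proves (3). Statements quoted from [7] refer to the preprint of June 6, 2014. We make no claim about the hypotheses of the later journal version.

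## 2 Preliminaries

We write $\mathbb R[x_I]$ for the polynomials in the variables $x_i$, $i\in I$, and SOS for "sum of squares". For a compact set $Y$, let $\|H\|_Y=\max_Y|H|$. The letter $C$ denotes a positive constant that may change from line to line. A polynomial is *coercive* if it tends to $+\infty$ as $\|x\|\to\infty$. It is *strongly coercive* if its homogeneous part of highest degree is positive definite.

Let the *blocks* $I_1,\dots,I_p$ cover $\{1,\dots,n\}$, and consider

$$(P)\qquad \min\ f(x)=\sum_{l=1}^p f^l(x)\quad\text{s.t.}\quad g_j(x)\le0,\ \ j=1,\dots,m,$$

where $f^l\in\mathbb R[x_{I_l}]$ and each $g_j$ lies in some $\mathbb R[x_{I_l}]$. The assumptions of [7] are:

- **(A1)** (Running intersection) For each $l<p$ there is $s\le l$ with $I_{l+1}\cap(I_1\cup\dots\cup I_l)\subseteq I_s$.
- **(A2)** Some nonnegative combination of the $f^l$ and $g_j$ is coercive.
- **(A3)** A number $c>\max_l f^l(x^0)$ is given, where $x^0$ is feasible.

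Let $\mathbf M^l$ be the quadratic module of $\mathbb R[x_{I_l}]$ generated by $c-f^l$ and those $-g_j$ that lie in this ring. Thus its elements are combinations of $1$ and the generators, with SOS coefficients from $\mathbb R[x_{I_l}]$. Put $\bar{\mathbf M}=\sum_l\mathbf M^l$, and let $\bar{\mathbf M}_k$ be the subset obtained by restricting every term to degree at most $2k$. The hierarchy is

$$\bar f_k^*=\sup\{\mu\in\mathbb R: f-\mu\in\bar{\mathbf M}_k\}.\tag{2.1}$$

We say that it *converges* if $\bar f_k^*\to\min(P)$.

We use four classical facts.

**(F1)** Nonnegative univariate polynomials and nonnegative binary forms are SOS. A polynomial in $s$ that is nonnegative on $[-C,\infty)$ equals $\sigma_0+(s+C)\sigma_1$ with $\sigma_0,\sigma_1$ SOS [14].

**(F2)** If $\deg q\le2e$, then $C(1+\sum_i x_i^{2e})-q$ is SOS for some $C$. If $\deg q<2e$ and $\epsilon>0$, then $C+\epsilon\sum_i x_i^{2e}-q$ is SOS for some $C$. Both follow, monomial by monomial and after rescaling, from Hurwitz's SOS form of the arithmetic-geometric inequality [20].

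**(F3)** (Chebyshev and Markov [3]) If a univariate $q$ has degree at most $\kappa$ and $|q|\le1$ on $[-1,1]$, then $|q(s)|\le|2s|^\kappa$ for $|s|\ge1$, and $|q'|\le\kappa^2$ on $[-1,1]$.

**(F4)** Let $Y$ be a box, possibly degenerate, with vertices $v_j$. Call a polynomial $H$ *Pólya on $Y$* if the form

$$\Lambda^\kappa H\Big(\sum_j\lambda_jv_j/\Lambda\Big),\qquad \Lambda=\sum_j\lambda_j,\tag{2.2}$$

has nonnegative coefficients for all large $\kappa$. By Pólya's theorem [14], every polynomial positive on $Y$ is Pólya on $Y$. So are affine functions nonnegative on $Y$, and products of polynomials that are Pólya on $Y$.

In the next two lemmas, $M^l$ is any finitely generated quadratic module of $\mathbb R[x_{I_l}]$. We put $M=\sum_lM^l$ and $V=\sum_l\mathbb R[x_{I_l}]$, and let $K$ be the set where all generators are nonnegative.

**Lemma 2.1. (Sparse Positivstellensatz [12, 10], [4, Corollary 5])** *Suppose that (A1) holds and that $C-\|x_{I_l}\|^2\in M^l$ for every $l$. Then every $q\in V$ that is positive on $K$ lies in $M$.*

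Our blocks will not be Archimedean, so we need an auxiliary variant. Its last step is the standard argument for exponentially bounded moments [2].

**Lemma 2.2.** *Let $p=2$, or let $p=3$ and $I_1\cap I_3=\emptyset$. If $R-\|x\|^2\in M$ for some $R\ge0$, then every $q\in V$ that is positive on $K$ lies in $M$.*

*Proof.* Write $a\preceq b$ if $b-a\in M$. Let $R-\|x\|^2=\sum_lm_l$ with $m_l\in M^l$, and put $w_l=\sum_{i\in I_l\setminus I_{l-1}}x_i^2$, where $I_0=\emptyset$. Let $b_0=0,b_1,\dots,b_{2p}=R$ be the partial sums of $w_1,m_1,\dots,w_p,m_p$. For $0<l<p$, the identity $b_{2l}=R-\sum_{j>l}(w_j+m_j)$ shows that $b_{2l}\in\mathbb R[x_{I_l\cap I_{l+1}}]$. Hence $b_{2l-2},b_{2l-1},b_{2l}$ lie in $\mathbb R[x_{I_l}]$, and their successive differences lie in $M^l$.

For $\kappa=2j+1$ with $j\ge1$, the binary form $(b^\kappa-a^\kappa)/(b-a)$ is nonnegative, hence SOS. Therefore $\beta^\kappa\preceq(b_i+\beta)^\kappa\preceq(R+\beta)^\kappa$ for all real $\beta$, and

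$$2b_i^{2j}\preceq(b_i+1)^\kappa-(b_i-1)^\kappa\preceq2(R+1)^\kappa .$$

With $R_1=2(R+1)$ and $i\in I_l\setminus I_{l-1}$, we obtain

$$x_i^{4j}\preceq w_l^{2j}\preceq2^{2j-1}\big(b_{2l-1}^{2j}+b_{2l-2}^{2j}\big)\preceq R_1^{4j}.\tag{2.3}$$

By (2.3) and (F2), $1$ is an algebraic interior point of the cone $M$ in $V$. Suppose that $q\notin M$. The separation theorem gives a linear functional $L$ on $V$ with $L(1)=1$, $L\ge0$ on $M$ and $L(q)\le0$.

For $h\in\mathbb R[x_{I_l}]$ and $i\in I_l$, put $a_j=L(h^2x_i^{2j})$. The Cauchy–Schwarz inequality and (2.3) give $a_j^2\le a_{j-1}a_{j+1}$ and $a_j^2\le L(h^4)R_1^{4j}$. If $a_1>R_1^2a_0$, the first inequality forces $a_0>0$ and $a_j\ge a_0(a_1/a_0)^j$, which contradicts the second. So $L$ remains nonnegative when the generators $R_1^2-x_i^2$, $i\in I_l$, are added to each $M^l$. Since $K$ is compact, Lemma 2.1 applies to the enlarged modules and to $q-\epsilon$ for some $\epsilon>0$. This gives $L(q)\ge\epsilon$, a contradiction. □

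## 3 Polynomial encodings of counter machines and polyhedral cones

We first turn a computation into an orbit of a piecewise affine map.

A *counter machine* has finitely many states and $r$ counters with values in $\{0,1,2,\dots\}$. Each non-halting state carries one instruction. It either increments a counter and moves to a prescribed state, or it tests a counter. A test moves to one prescribed state if the counter is zero, and otherwise decrements the counter and moves to a second prescribed state. On input $\nu\ge0$, the machine starts in state $q_0$ with counters $(\nu,0,\dots,0)$. Let $N(\nu)\le\infty$ be the number of steps it performs.

Counter machines compute all computable functions. There is a machine for which $\{\nu:N(\nu)<\infty\}$ is undecidable, and the set of machines that halt on every input is $\Pi_2^0$-complete [15, 22].

**Definition 3.1. (The map of a machine)** Label the states by distinct rationals in $[0,1]$. Write points of $\mathbb R^{r+2}$ as $v=(q,\alpha_1,\dots,\alpha_r,t)$, and put

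$$U=[0,1]^{r+1},\qquad X=U\times[-1,3],\qquad A=U\times[2,3],\qquad B=U\times[-1,0].$$

For each non-halting state, consider the points of $U\times[0,1]$ with that value of $q$. If the state increments counter $i$, let $T$ halve $\alpha_i$ on this box. If it tests counter $i$, let $T$ keep $\alpha_i$ on the sub-box $\alpha_i=1$ and double it on the sub-box $\alpha_i\le1/2$. In all cases $T$ replaces $q$ by the next state, keeps the other $\alpha$-coordinates and halves the clock $t$.

The domain $D$ of $T$ is a finite union of disjoint compact boxes $D_i$, and $T$ is affine on each of them. In particular, $T:D\to U\times[0,1]$ is continuous. An orbit stops when it leaves $D$. Put

$$v(\tau)=(q_0,\tau,1,\dots,1),\qquad 0\le\tau\le1 .$$

A counter value $a$ is encoded by $2^{-a}$, so the orbit of $v(2^{-\nu})$ has exactly $N(\nu)$ steps.

Let $H$ have degree at most $\kappa$. Applying (F3) in the variable $t$ gives

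$$\|H\|_X\le14^\kappa\|H\|_A,\qquad \|H\|_X\le14^\kappa\|H\|_B.\tag{3.1}$$

It also gives $\|\partial_tH\|_X\le\frac12\kappa^2\|H\|_X$. The point $T^jv(2^{-\nu})$ has clock $2^{-j}$, and setting its clock to zero gives a point of $B$. Hence, if $H\circ T\ge H$ on $D$, then

$$H(v(2^{-\nu}))\le\max_BH+2^{-j-1}\kappa^2\|H\|_X\qquad\text{for all integers }0\le j\le N(\nu).\tag{3.2}$$

Thus a monotone polynomial needs large degree to separate the start of a long orbit from $B$. For finite orbits, separation is possible.

**Proposition 3.1. (Polynomial barriers for finite orbits)** *Let $S\subseteq U\times\{1\}$ be a compact set of points with finite orbits, and let $\epsilon>0$. There is a polynomial $W$ such that*

(i) *$W\circ T-W$ is Pólya on each $D_i$;*

(ii) *$|W-1|<\epsilon$ on $S$, $|W-\frac12|<\epsilon$ on $A$, $|W|<\epsilon$ on $B$, and $-\epsilon<W<1+\epsilon$ on $X$.*

*Proof.* Put $S_0=S$ and $S_{j+1}=T(S_j\cap D)$. Each $S_j$ is a compact subset of $\{t=2^{-j}\}$. The points of $S$ whose orbits have at least $j$ steps form a decreasing sequence of compact sets with empty intersection. So $S_{j_0+1}=\emptyset$ for some $j_0$.

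By downward induction we construct continuous $\phi_j:X\to[0,1]$, equal to $1$ on a relatively open set $O_j\supseteq S_j$. Start with $\phi_{j_0+1}=0$ and $O_{j_0+1}=\emptyset$. The set

$$\big((X\setminus D)\cup T^{-1}(O_{j+1})\big)\cap\{3/4<2^jt<5/4\}$$

is an open neighbourhood of $S_j$ in $X$. Choose $\phi_j$ supported in this set and equal to $1$ near $S_j$. Then $\phi_j\le\phi_{j+1}\circ T$ on $D$, and the $\phi_j$ have disjoint supports.

Let $\phi=\sum_j\phi_j+\min\{\frac12,\max\{0,t-\frac32\}\}$. Then $0\le\phi\le1$, and $\phi\circ T\ge\phi$ on $D$. Moreover, $\phi$ equals $1$ on $S$, equals $\frac12$ on $A$ and vanishes near $B$. So $\psi=\phi/t$ extends continuously to $X$ by zero, and $\psi\circ T\ge2\psi$ on $D$.

Take $0<\delta<\epsilon/15$ and a polynomial $G$ with $|G-\psi+4\delta|\le\delta$ on $X$. Then $G\circ T-2G\ge\delta$ on $D$. Put $W=tG$. The identity $W\circ T-W=\frac t2(G\circ T-2G)$ and (F4) give (i). The estimate $\|W-\phi\|_X\le15\delta$ gives (ii). □

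Next we describe unions of polyhedral cones by quartics.

**Definition 3.2. (The quartic of a family of polytopes)** Let $\mathcal P$ be a finite family of polytopes in a space with coordinates $y=(y_0,y_1,\dots)$. Assume that on each polytope $y_0$ is constant and equal to a nonzero integer. Put $\operatorname{cone}\mathcal P=\bigcup_{P\in\mathcal P}\mathbb R_+P$. List the vertices of $P$ as $b_j$, $j\in J_P$, with disjoint index sets $J_P$, and define

$$\Phi_{\mathcal P}(y,\xi)=\Big\|y-\sum_j\lambda_jb_j\Big\|^4+\sum_j(\lambda_j-u_j^2)^2+\sum_{i<j}(\lambda_i\lambda_j-w_{ij}^2)^2,\qquad\xi=(\lambda,u,w).$$

Here $w_{ij}$ is a variable if $i$ and $j$ lie in the same $J_P$, and is zero otherwise.

**Proposition 3.2. (Representations over unions of cones)** *Let $c>0$, and write $a\preceq b$ if $b-a$ lies in the quadratic module of $\mathbb R[y,\xi]$ generated by $c-\Phi_{\mathcal P}$.*

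(i) *$\Phi_{\mathcal P}(y,\xi)=0$ for some $\xi$ if and only if $y\in\operatorname{cone}\mathcal P$.*

(ii) *If the quartic part of $\Phi_{\mathcal P}$ vanishes at $(y,\xi)$, then $y\in\pm\operatorname{cone}\mathcal P$. If also $y=0$, then $\xi=0$.*

(iii) *$\|y\|^2+\|\xi\|^2\preceq C(1+y_0^2)$.*

(iv) *Let $F(y)$ have degree at most $2e+1$, with homogeneous part $F_{2e+1}$ of that degree. If $F_{2e+1}(\sum_{j\in J_P}\lambda_jb_j)$ has nonnegative coefficients for every $P\in\mathcal P$, then $F\succeq-C(1+y_0^2)^e$.*

*Proof.* At a zero of $\Phi_{\mathcal P}$, the vector $\lambda$ is nonnegative and supported in one $J_P$. Any such $\lambda$ extends to a zero by taking square roots. This proves (i).

At a zero of the quartic part, $u=0$ and $y=\sum_j\lambda_jb_j$. The nonzero $\lambda_j$ have a common sign, and their indices lie in one $J_P$. If $y_0=0$, then $\lambda=0$ and hence $w=0$. This proves (ii).

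Call the coordinates of $y-\sum_j\lambda_jb_j$ and the polynomials $\lambda_j-u_j^2$ and $\rho_{ij}=\lambda_i\lambda_j-w_{ij}^2$ the *residuals*. Each residual $\rho$ satisfies $\rho^2\preceq c$ or $\rho^4\preceq c$. Hence $\rho^2\preceq C$ and $\pm\rho\preceq C$.

Let $\pi_j$ be the $y_0$-coordinate of $b_j$, and put $\rho_0=y_0-\sum_j\pi_j\lambda_j$. Then

$$(y_0-\rho_0)^2=\sum_j\pi_j^2\lambda_j^2+2\sum_{i<j}\pi_i\pi_j(w_{ij}^2+\rho_{ij}).$$

We have $\pi_j^2\ge1$, and $\pi_i\pi_j\ge1$ whenever $w_{ij}$ is a variable. So $\|\lambda\|^2+\|w\|^2\preceq C\theta$, where $\theta=1+y_0^2$. Each $u_j^2$ and each coordinate of $y$ is a linear combination of the $\lambda_j$ and the residuals. This gives (iii).

If $q^2\preceq C\theta^i$ and $\tilde q^{\,2}\preceq C\theta^j$, then $q^2\tilde q^{\,2}\preceq Cq^2\theta^j\preceq C^2\theta^{i+j}$. Call a monomial in $\lambda$ and the residuals *small* if its degree in $\lambda$ is at most $2e$. A small monomial factors as $q\tilde q$ with $q^2,\tilde q^{\,2}\preceq C\theta^e$. Therefore $\pm q\tilde q\preceq C\theta^e$.

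Now express $y$ through $\lambda$ and the residuals. Up to a linear combination of small monomials, $F(y)$ equals $F_{2e+1}(\sum_j\lambda_jb_j)$. Consider a monomial $\lambda^\beta$ of this form. If its support meets two of the sets $J_P$, it contains a factor $\lambda_i\lambda_j=\rho_{ij}$, and so equals a small monomial. Otherwise its coefficient is nonnegative. Expanding $u^{2\beta}=\prod_j(\lambda_j-(\lambda_j-u_j^2))^{\beta_j}$ shows that $\lambda^\beta$ differs from the square $u^{2\beta}$ by small monomials. Thus $F$ is an SOS plus a linear combination of small monomials, which proves (iv). □

## 4 The sparse hierarchy for strongly coercive quartics

Fix a counter machine, and write $\hat v=(1,v)\in\mathbb R^{r+3}$. Let $\mathcal A$ consist of the single polytope $\{\hat v:v\in A\}$, and let $\mathcal B$ consist of $\{\hat v:v\in B\}$. For $\tau\in[0,1]$, let $\mathcal C_\tau$ consist of the following polytopes of pairs $(y,z)$. Each is an affine image of a box.

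| | box of points $v$ | $(y,z)$ |
|---|---|---|
| (C1) | each $D_i$ | $(\hat v,\ \widehat{Tv})$ |
| (C2) | $A$ | $(\hat v,\ \widehat{v(\tau)})$ |
| (C3) | $A$ | $(\hat v,\ \hat v)$ |
| (C4) | $A$ | $(-\hat v,\ -\hat v)$ |
| (C5) | $A$ | $(-15\hat v,\ -\hat v)$ |
| (C6) | $B$ | $(-\hat v,\ -15\hat v)$ |

Rows (C1) and (C2) run the machine. Rows (C3) and (C4) identify two leading forms of odd degree. Rows (C5) and (C6) exclude even degree while preserving strong coercivity.

Put $y^*=(1,0,\dots,0,2)\in\operatorname{cone}\mathcal A$, and define $f_\tau=f^1+f^2+f^3$ by

$$f^1=\Phi_{\mathcal A}(y-y^*,\xi),\qquad f^2=\Phi_{\mathcal C_\tau}((y,z),\eta),\qquad f^3=\Phi_{\mathcal B}(z,\zeta).\tag{4.1}$$

The blocks $(\xi,y)$, $(y,z,\eta)$ and $(z,\zeta)$ satisfy (A1). Each $f^l$ is an SOS quartic. The number of variables does not depend on $\tau$, and the coefficients belong to $\mathbb Q[\tau]$. Since $f_\tau(0)=25$, every $c>25$ satisfies (A3), and the constraints $f^l\le c$ keep all minimizers.

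**Theorem 4.1. (Convergence is equivalent to halting)** *Each $f_\tau$ is strongly coercive, and there is $\gamma>0$ with $\min f_\tau\ge\gamma$ for all $\tau\in[0,1]$. Let $\tau=2^{-\nu}$ and $c>25$, and apply (2.1) to the unconstrained minimization of $f_\tau$.*

(i) *$\bar f_k^*=0$ for all integers $k$ with $2\le k\le N(\nu)/10$.*

(ii) *If $N(\nu)<\infty$, then $\bar f_k^*\to\min f_\tau$.*

*In particular, the hierarchy converges if and only if the machine halts on input $\nu$.*

*Proof.* **Coercivity and positivity.** A nonzero point of $\pm\operatorname{cone}\mathcal C_\tau$ has the form $(\beta\hat v,\beta'\hat v')$ with $\beta\beta'\ne0$. In every row of the table, $t(v)>0$ implies $t(v')>0$. Hence $v\in A$ and $v'\in B$ cannot both hold. Consequently,

$$y\in\pm\operatorname{cone}\mathcal A,\quad z\in\pm\operatorname{cone}\mathcal B,\quad(y,z)\in\pm\operatorname{cone}\mathcal C_\tau\quad\Longrightarrow\quad y=z=0,\tag{4.2}$$

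for any choice of the three signs.

The quartic parts of the $f^l$ are nonnegative. By (4.2) and Proposition 3.2(ii), their only common zero is the origin. So $f_\tau$ is strongly coercive. At a zero of $f_\tau$ we would have $y\in y^*+\operatorname{cone}\mathcal A\subseteq\operatorname{cone}\mathcal A\setminus\{0\}$, which contradicts (4.2). So $f_\tau>0$. By compactness of $[0,1]$, the quartic parts are uniformly positive definite, and the sets $\{f_\tau\le25\}$ lie in a common ball. Continuity now gives $\gamma$.

**Proof of (i).** Since each $f^l$ is an SOS quartic, $\bar f_k^*\ge0$. Suppose that $f_\tau-\mu=m_1+m_2+m_3$, with $m_l\in\mathbf M^l$ of degree at most $2k$. Put $h_1=m_1-f^1$ and $h_2=f^3-m_3$. The variables $\xi$ and $\zeta$ each occur in one block only, so $h_1\in\mathbb R[y]$ and $h_2\in\mathbb R[z]$. Also $m_2-f^2=h_2-h_1-\mu$. Each $m_l$ is nonnegative where $f^l=0$, so Proposition 3.2(i) gives

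$$h_1\ge0\text{ on }y^*+\operatorname{cone}\mathcal A,\qquad h_2\le0\text{ on }\operatorname{cone}\mathcal B,\qquad h_2(z)-h_1(y)\ge\mu\text{ on }\operatorname{cone}\mathcal C_\tau.\tag{4.3}$$

If $h_1$ and $h_2$ are constant, then $\mu\le0$, as required.

Otherwise, let $\kappa\in\{1,\dots,2k\}$ be the larger of their degrees. Let $\tilde h_i$ be the homogeneous part of $h_i$ of degree $\kappa$, and put $H_i(v)=\tilde h_i(\hat v)$. Then $H_1$ and $H_2$ are not both zero. Passing to infinity along rays in (4.3) gives

$$H_1\ge0\text{ on }A,\qquad H_2\le0\text{ on }B,\qquad\tilde h_1(y)\le\tilde h_2(z)\text{ on (C1)–(C6)}.$$

Suppose that $\kappa$ is even. Row (C5) gives $0\le15^\kappa H_1\le H_2$ on $A$, and row (C6) gives $H_1\le15^\kappa H_2\le0$ on $B$. By (3.1),

$$\|H_1\|_X\le(14/15)^\kappa\|H_2\|_X\le(14/15)^{2\kappa}\|H_1\|_X .$$

So $H_1=H_2=0$, a contradiction.

Suppose that $\kappa$ is odd. Rows (C3) and (C4) give $H_1=H_2$ on $A$, and hence everywhere. Call this polynomial $H$. Row (C1) gives $H\circ T\ge H$ on $D$, and row (C2) gives $\|H\|_A\le H(v(\tau))$. Using (3.2) with $j=10k$, and then (3.1), we get

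$$\|H\|_A\le2^{-10k}\,\tfrac12\kappa^2\,14^\kappa\,\|H\|_A .$$

Since $\frac12\kappa^214^\kappa<32^\kappa\le2^{10k}$, we obtain $H=0$. This is again a contradiction.

**Proof of (ii).** Take $W$ from Proposition 3.1 with $S=\{v(\tau)\}$ and $\epsilon=\frac14$, and put $H=W-\frac14$. For some $\delta>0$,

$$\delta<H<H(v(\tau))\ \text{ on }A,\qquad H<-\delta\ \text{ on }B .$$

For a large odd $\kappa\ge3$, let $h$ be the form of degree $\kappa$ with $h(\hat v)=H(v)$. On rows (C1)–(C6), the difference $h(z)-h(y)$ equals, respectively,

$$H(Tv)-H(v),\quad H(v(\tau))-H(v),\quad0,\quad0,\quad(15^\kappa-1)H(v),\quad-(15^\kappa-1)H(v).$$

Up to a positive scalar, each is a fixed polynomial that is Pólya on its box. So, for large $\kappa$, Proposition 3.2(iv) applies to $h(z)-h(y)$ in the second block. It also applies to $h(y)-\delta y_0^\kappa$, viewed as a polynomial in $y-y^*$, in the first block, and to $-h(z)-\delta z_0^\kappa$ in the third.

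From now on, $\preceq$ refers to $\bar{\mathbf M}$. Adding the three resulting inequalities cancels $h$ and leaves

$$\delta y_0^\kappa-q_1(y_0)+\delta z_0^\kappa-q_2(z_0)\preceq0,\tag{4.4}$$

where $q_1$ and $q_2$ are univariate polynomials of degree less than $\kappa$.

Proposition 3.2(iv) with $e=0$ gives $y_0+C\in\mathbf M^1$ and $z_0+C\in\mathbf M^3$. By (F1), $y_0^2-C\preceq\delta y_0^\kappa-q_1(y_0)$, and similarly for $z_0$. So (4.4) yields $y_0^2+z_0^2\preceq C$. Proposition 3.2(iii) then gives $\|x\|^2\preceq C$, where $x$ is the vector of all variables.

By Lemma 2.2, $f_\tau-\mu\in\bar{\mathbf M}$ for every $\mu<\min f_\tau$. Evaluation at a minimizer shows that $\bar f_k^*\le\min f_\tau$. This proves (ii). □

**Corollary 4.1. (Undecidability in fixed dimension)** *There are an integer $n$ and three blocks satisfying (A1) with the following properties. Consider unconstrained problems $(P)$ on these blocks, with rational SOS quartic summands, a strongly coercive objective, $f(0)=25$ and $c=26$.*

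(i) *No algorithm decides whether (2.1) converges.*

(ii) *No computable function of the data bounds, on all convergent instances with $\min f>0$, the first order $k$ with $\bar f_k^*>0$.*

*Proof.* Apply Theorem 4.1 to a machine with an undecidable halting set. This gives (i). A computable bound $k(\nu)\ge2$ as in (ii) would give $N(\nu)<10k(\nu)$ whenever $N(\nu)$ is finite, and so would decide halting. □

**Remark 4.1.** A machine with one state that increments a counter forever gives an explicit counterexample to Theorem 4.1 of [7]. Subtracting $\gamma/2$ from $f^1$ gives a counterexample to their Theorem 3.1.

The proof of our Theorem 4.1(i) uses only the degree of the polynomial $m_l$ and its nonnegativity on the zero set of $f^l$. So the lower bound persists if each $\mathbf M^l$ is replaced by the cone of all polynomials in that block that are nonnegative on $\{f^l\le c\}$.

In contrast, the dense hierarchy converges for every $f_\tau$ [8]. By Lemma 2.1, so does the sparse hierarchy after ball constraints are added to the blocks, and one radius works for all $\tau$.

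Two blocks are not enough for such examples.

**Proposition 4.1. (Two blocks)** *Let $m=0$ and $p=2$, with neither block contained in the other. Let $f$ be strongly coercive of degree $d$, with $\deg f^l\le d$. If some minimizer satisfies $f^1\le c$ and $f^2\le c$, then (2.1) converges.*

*Proof.* Let $G_l$ be the part of $f^l$ of degree $d$, so that $G_1+G_2$ is positive definite and $d$ is even. For even $\kappa$, let $\mathcal H_\kappa$ be the cone of forms $\sum_l(\sigma_l-\sigma_l'G_l)$. Here $\sigma_l$ and $\sigma'_l$ are SOS forms in block $l$, of degrees $\kappa$ and $\kappa-d$. We claim that $-\sum_ix_i^\kappa\in\mathcal H_\kappa$ for all large even $\kappa$. We use induction on the number of shared variables.

If there are none, each $G_l$ is positive definite. By Reznick's theorem [21], a positive definite form becomes SOS after multiplication by any sufficiently high power of the squared norm. Applying this to $G_l-\epsilon\|x_{I_l}\|^d$ proves the claim.

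Now let $x_n$ be shared. Apply the induction hypothesis to the forms $G_l|_{x_n=0}$, and replace them by $G_l$ in the resulting identity. The errors are divisible by $x_n$, so the homogenized version of (F2) gives

$$C_\kappa x_n^\kappa-\tfrac12\sum_{i<n}x_i^\kappa\in\mathcal H_\kappa\tag{4.5}$$

for all large even $\kappa$. Set $x_n=1$. By (4.5) and (F2), Lemma 2.2 applies to the system $G_l|_{x_n=1}\le0$, $l=1,2$. This system is infeasible, so $-1$ has a sparse representation. Homogenizing it gives $-x_n^\kappa\in\mathcal H_\kappa$ for all large even $\kappa$. Together with (4.5), this proves the claim.

Finally, replace $G_l$ by $f^l-c$ in the claim. The errors have degree less than $\kappa$, so (F2) gives $C-\|x\|^2\in\bar{\mathbf M}$. Lemma 2.2 and evaluation at the given minimizer finish the proof. □

## 5 A class of problems with hidden coercivity and slow convergence

We now place all inputs of a machine in a single problem. It has a central block and three outer blocks. The outer blocks will force the certificates to be affine in certain variables, at every relaxation order.

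On each box below, define affine functions $Z_1,Z_2,Z_3,\psi,\chi,\omega$ of $v$.

| | box of points $v$ | $(Z_1,Z_2,Z_3)$ | $\psi$ | $\chi$ | $\omega$ |
|---|---|---|---|---|---|
| (B1) | each $D_i$ | $(v,Tv,v)$ | $0$ | $1$ | $0$ |
| (B2) | $X$ | $(v,v,v)$ | $1$ | $0$ | $2$ |
| (B3) | $B$ | $(v,v,v)$ | $1$ | $0$ | $0$ |
| (B4) | $\{v(\tau):0\le\tau\le1\}$ | $(v,v,v)$ | $-1$ | $0$ | $-\tau$ |

Introduce variables $\lambda_i,u_i$ for the vertices of these boxes, with disjoint index sets for different boxes. Let $Z_j(\lambda),\psi(\lambda),\chi(\lambda),\omega(\lambda)$ be the linear maps whose coefficients are the values at the vertices. With further variables $z_j\in\mathbb R^{r+2}$ and $y_j,x_j,x_0\in\mathbb R$, put

$$\begin{aligned}
g_0={}&\Big(\sum_i\lambda_i-1\Big)^2+\sum_i(\lambda_i-u_i^2)^2+{\sum_{i<i'}}'(\lambda_i\lambda_{i'})^2+\sum_{j=1}^3\|z_j-Z_j(\lambda)\|^2\\
&+\big(y_1+y_2+y_3-\psi(\lambda)\big)^2+\big(\chi(\lambda)y_2+x_0^2\big)^2,\\
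g_j={}&(y_j-x_j^2)^2,\qquad j=1,2,3 .
\end{aligned}$$

The primed sum runs over pairs of indices from different boxes. Consider

$$(P_0)\qquad\min\ \omega(\lambda)\quad\text{s.t.}\quad g_j\le0,\ \ j=0,1,2,3 .$$

The central block $I_0$ contains $(\lambda,u,x_0,y_1,y_2,y_3,z_1,z_2,z_3)$ and carries the whole objective. The outer block $I_j$ contains $(z_j,y_j,x_j)$. In this order the blocks satisfy (A1).

At a zero of $g_0$, the vector $\lambda$ is a probability vector on the vertices of one box, and so selects a point $v$ of that box. Every point of every box occurs. The $z_j$ are then as in the table. The $y_j$ are free except that $y_1+y_2+y_3=\psi$ and, in row (B1), $y_2=-x_0^2\le0$. The outer constraints force $y_j\ge0$, which excludes row (B4). Hence $\min(P_0)=0$. Every $c>2$ satisfies (A3), and $\omega\le c$ holds at every zero of $g_0$.

The sum $g_0+g_1+g_2+g_3$ is coercive, so (A2) holds. Indeed, on a sublevel set the $\lambda_i$ are bounded below and have bounded sum. So $\lambda$, $u$ and the $z_j$ are bounded. The $y_j$ are then bounded below and have bounded sum, so they are bounded too, and so are $x_0,\dots,x_3$.

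**Theorem 5.1. (Running time and relaxation error)** *Apply (2.1) to $(P_0)$ with $c>2$.*

(i) *If $9k^2\le2^{N(\nu)-\nu}$, then $\bar f_k^*\le-2^{-\nu-2}$.*

(ii) *If the machine halts on every input, then $\bar f_k^*\to0$.*

*Proof.* (i) Let $\omega-\mu=m_0+m_1+m_2+m_3$, with $m_j\in\mathbf M^j$ of degree at most $2k$. For $j\ge1$, the variable $x_j$ occurs in no other term. So $m_j=m_j(z_j,y_j)$, and this polynomial is nonnegative for $y_j\ge0$. At every zero of $g_0$ we have

$$\sum_{j=1}^3m_j(z_j,y_j)\le\omega-\mu.\tag{5.1}$$

Fix $v\in X$. Suppose that the three univariate polynomials $m_j(v,\cdot)$ are not all constant. Let $\kappa\ge1$ be their largest degree, and let $a_j\ge0$ be their coefficients of degree $\kappa$. Passing to infinity in row (B2) gives

$$\sum_ja_jy_j^\kappa\le0\qquad\text{whenever }y_1+y_2+y_3=0 .$$

The permutations of $(1,-1,0)$ show that $\kappa$ is odd and $a_1=a_2=a_3>0$. The point $(2,-1,-1)$ then gives $\kappa=1$. Therefore, in all cases,

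$$m_j(v,y)=a(v)y+b_j(v)\qquad(v\in X),$$

where $a$ and the $b_j$ are polynomials that are nonnegative on $X$, and $\deg a\le2k$.

Insert this into (5.1). Letting $y_2\to-\infty$ in row (B1) gives $a\circ T\ge a$ on $D$. The other rows give

$$a\le2-\mu\text{ on }X,\qquad a\le-\mu\text{ on }B,\qquad a(v(\tau))\ge\tau+\mu .$$

Let $\tau=2^{-\nu}$, and choose an integer $s\le N(\nu)$ with $9k^2\le2^s\tau$. By (3.2),

$$\tau+2\mu\le2^{1-s}k^2(2-\mu)\le\tfrac29\,\tau\,(2-\mu).$$

If $\mu>-\tau/4$, the left side exceeds $\tau/2$ and the right side is less than $\tau/2$. So $\mu\le-\tau/4$.

(ii) We first show that $v(\tau)$ has a finite orbit for every $\tau\in(0,1]$. This is clear for $\tau=2^{-\nu}$. Otherwise, write $\tau=\beta2^{-\nu}$ with $\frac12<\beta<1$. The orbit follows that of $v(2^{-\nu})$, with $\alpha_1$ multiplied by $\beta$, until the machine halts or tests its first counter at value zero. In the latter case $\alpha_1=\beta$, and the orbit has left $D$.

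Fix $0<\epsilon<\frac15$. Take $W$ from Proposition 3.1 with $S=\{v(\tau):\epsilon\le\tau\le1\}$, and put $a=(W+\epsilon)^2$. Then $0<a<2$ on $X$, $a<\epsilon$ on $B$, and $a>1$ on $S$. Also,

$$a\circ T-a=(W\circ T-W)(W\circ T+W+2\epsilon)$$

is Pólya on each $D_i$.

Let $E=\omega+\epsilon-\sum_{j=1}^3a(z_j)y_j$. At the zeros of $g_0$ in rows (B1)–(B4), the polynomial $E$ equals, respectively,

$$\epsilon+\big(a(Tv)-a(v)\big)x_0^2,\qquad2+\epsilon-a(v),\qquad\epsilon-a(v),\qquad\epsilon-\tau+a(v(\tau)).$$

Each has the form $E_0(v)+E_1(v)x_0^2$, with $E_0$ and $E_1$ Pólya on the box. Replace $E_0$ and $E_1$ by their forms (2.2), of large positive degree, and substitute $\lambda_i=u_i^2$. The result is an SOS that equals $E$ at the zeros of $g_0$ belonging to this box and vanishes at all other zeros. Summing over the boxes gives an SOS that agrees with $E$ on $\{g_0=0\}$. Likewise, $a(z_j)y_j$ agrees with the square $a(z_j)x_j^2$ on $\{g_j=0\}$.

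Next, if $q\in\mathbb R[x_{I_j}]$ vanishes on $\{g_j=0\}$, then $q+\epsilon\in\mathbf M^j$. To see this, note that $g_j$ is SOS and $-g_j\in\mathbf M^j$, so $\mathbf M^j$ contains the ideal $(g_j)$. By the real Nullstellensatz [14], $q^{2e}+\sigma\in(g_j)$ for some $e\ge1$ and some SOS $\sigma$. Thus $-q^{2e}\in\mathbf M^j$. Finally, $\epsilon+q+Cq^{2e}$ is SOS for large $C$, by (F1).

It follows that $E+\epsilon\in\mathbf M^0$ and $a(z_j)y_j+\epsilon\in\mathbf M^j$ for $j=1,2,3$. Adding gives $\omega+5\epsilon\in\bar{\mathbf M}$. Since $\bar f_k^*\le0$ and $\epsilon$ is arbitrary, (ii) follows. □

**Corollary 5.1. (No computable rate, and the exact complexity of convergence)** *Consider problems $(P)$ with rational data, four blocks, a linear objective and four quartic constraints, satisfying (A1)–(A3).*

(i) *Let $(\varepsilon_k)$ be a computable nonincreasing sequence of positive rationals tending to $0$. There is such a problem for which (2.1) converges, but $\min(P)-\bar f_k^*\ge\varepsilon_k$ for all large $k$.*

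(ii) *Deciding whether (2.1) converges for such problems is $\Pi_2^0$-complete.*

*Proof.* (i) Let $k(\nu)$ be the least $k\ge1$ with $\varepsilon_k\le2^{-\nu-3}$. This function is computable. Choose a machine that computes $\nu+9k(\nu)^2$ in an initially empty counter and then halts. It satisfies $\nu+9k(\nu)^2\le N(\nu)<\infty$, so the hierarchy for $(P_0)$ converges by Theorem 5.1(ii).

If $\varepsilon_k\le\frac14$, choose $\nu\ge0$ with $2^{-\nu-3}<\varepsilon_k\le2^{-\nu-2}$. Then $k<k(\nu)$, and Theorem 5.1(i) gives $\bar f_k^*\le-\varepsilon_k$.

(ii) By Theorem 5.1, the hierarchy for $(P_0)$ with $c=3$ converges exactly when the machine halts on every input. This proves hardness.

For membership, convergence is equivalent to the following two conditions. For every rational $\mu<\min(P)$ there is $k$ with $f-\mu\in\bar{\mathbf M}_k$. For no rational $\mu>\min(P)$ is there such a $k$. Comparison with $\min(P)$ and membership in $\bar{\mathbf M}_k$ are decidable by Tarski's theorem, so this is a $\Pi_2^0$ statement. □

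**Remark 5.1.** For the problems of Corollary 5.1, neither convergence nor its failure is semidecidable. Hence any correct convergence criterion that can be confirmed by a finite computation, including one confirmed by searching through SDPs of increasing size, must miss some convergent instances.
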